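\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Fb}{\bar F}
\newcommand{\I}{\mathbb{I}}

\title[A short variance analysis for heavy-tailed infinite series]
{A short variance analysis for the simulation of tail probabilities of heavy-tailed infinite series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hult, Juneja and Murthy introduced an unbiased estimator for the tail probabilities of $S=\sum_n a_nX_n$, where the $X_n$ are i.i.d., centred and regularly varying with index $\alpha>2$, and the weights $a_n\in(0,1)$ satisfy $\sum_n na_n<\infty$. Working under their smoothness assumption, we give a short proof of their theorem on vanishing relative error. One pathwise inequality and dominated convergence replace the large deviations estimates and the case analysis of the original proof. The estimator has a parameter $r$. When the $X_n$ have finite variance, our proof applies to all $0<r\le2$. In general it gives an explicit sufficient condition, which we show to be necessary too. It therefore covers every case in which the conclusion is true under these assumptions. The originally stated range $r>1$ needs correction, since the conclusion fails for $r\ge 2(\alpha-1)/(\alpha-2)$.
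\end{abstract}

\maketitle

\section{Introduction}

Let $(X_n:n\ge1)$ be i.i.d.\ random variables with a regularly varying right tail, and let $(a_n:n\ge1)$ be positive weights. Our objective is to explain, by an elementary argument, when and why the algorithm of Hult, Juneja and Murthy \cite{HJM} is efficient for the tail probabilities of
\[
S=\sum_{n\ge1}a_nX_n .
\]
That algorithm writes $P\{S>b\}$ as a telescoping series and picks one term at random, as in the debiasing methods of McLeish \cite{McL} and Rhee and Glynn \cite{RG}. The $n$-th term is picked with probability proportional to $a_n^\alpha+a_nb^{-r}$, where $\alpha$ is the tail index, and is then estimated by conditional Monte Carlo. The main result of \cite{HJM}, Theorem 4 there, asserts that the output $Z(b)$ has vanishing relative error:
\begin{equation}\label{VRE}
\lim_{b\to\infty}\frac{E[Z^2(b)]}{P\{S>b\}^2}=1 .
\end{equation}

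For sums with a fixed number of terms, the conditional estimator is due to Asmussen and Kroese \cite{AK}, who proved that its relative error is bounded. Hartinger and Kortschak \cite{HK} showed that the relative error vanishes, and Asmussen and Kortschak \cite{AKo} found the rate. The analysis of finite sums is easy because of the inequality
\begin{equation}\label{AKB}
\Big(b-\sum_{i<n}y_i\Big)\vee\max_{i<n}y_i\ \ge\ \frac bn ,
\end{equation}
which bounds the estimator on every sample path. For an infinite series, the dependence on $n$ in \eqref{AKB} is the main obstacle. It is handled in \cite{HJM} by a large deviations bound for sums with truncated increments, which rests on an estimate for truncated exponential moments. Five further lemmas then treat separate parts of the sample space and separate decay rates of $(a_n)$. We know of no other proof. The algorithms for perpetuities in \cite{BLZ,CRZ} use importance sampling, and their analysis concerns different estimators.

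Our observation is that, for $y_i=a_iX_i$ and $b\ge1$, the number $n$ on the right of \eqref{AKB} can be replaced by a single random variable $W$ such that
\begin{itemize}
\item[1)] $W$ depends on neither $n$ nor $b$, and
\item[2)] all moments of $W$ are finite.
\end{itemize}
Proving this takes a few lines (Lemma \ref{LEM-W}). The infinite series can then be treated by dominated convergence, as a finite sum would be. The only fact about regular variation that we quote is Potter's bound, and no result of \cite{HJM} is used. The known asymptotic $P\{S>b\}\sim P\{X_1>b\}\sum_na_n^\alpha$ (see \cite{HS}), which is an input in \cite{HJM}, comes out as a by-product.

The hypotheses of \cite[Theorem 4]{HJM} need some care. The theorem is stated for $r>1$, whereas the proofs of Lemmas 8 and 9 there take $r<1$. The proof also uses $E|X_1|^{2+\epsilon}<\infty$ for some $\epsilon>0$, and a smoothness assumption introduced after the statement. Read as a claim for every $r>1$, the theorem is false (Corollary \ref{COR}). We keep the three numbered assumptions of \cite{HJM}, smoothness included, and prove \eqref{VRE} under an explicit condition \eqref{COND}. This condition holds whenever $E[X_1^2]<\infty$ and $0<r\le2$. A separate argument shows that \eqref{COND} is necessary, so under those assumptions the short proof misses no valid case of the theorem.

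Section \ref{SEC-NOT} lists the assumptions, and Section \ref{SEC-SIM} recalls the estimator. The proof of \eqref{VRE} is in Section \ref{SEC-VAR}. Section \ref{SEC-EX} discusses the range of $r$ through examples. The necessity of \eqref{COND}, which plays no part in the proof of \eqref{VRE}, is established in the appendix.

\section{Notations and problem statement}\label{SEC-NOT}

Let $X,X_1,X_2,\ldots$ be i.i.d.\ with distribution function $F$, and put $\Fb=1-F$. The following are Assumptions 1--3 of \cite{HJM}, except that we omit a differentiability requirement from the third.

\begin{assumption}\label{A1}
$E[X]=0$, and $\Fb$ is regularly varying with index $-\alpha$ for some $\alpha>2$. That is, $\Fb(tx)/\Fb(x)\to t^{-\alpha}$ as $x\to\infty$, for each $t>0$.
\end{assumption}

\begin{assumption}\label{A2}
$0<a_n<1$ for all $n$, and $\sum_nna_n<\infty$.
\end{assumption}

\begin{assumption}\label{A3}
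$F$ has a bounded density, and there are $c_0,t_0>0$ such that $\Fb(x)-\Fb(y)\le c_0(y-x)\Fb(x)/x$ for $y>x\ge t_0$.
\end{assumption}

We write
\[
Y_i=a_iX_i,\qquad S_n=\sum_{i\le n}Y_i,\qquad M_n=\max_{i\le n}Y_i,\qquad
T=\sum_i|Y_i|,\qquad A=\sum_ia_i^\alpha .
\]
A superscript $(-j)$ means that the index $j$ is left out. Empty sums are $0$ and empty maxima are $-\infty$. Since $E[T]<\infty$, the series $S$ converges almost surely. The letters $C$ and $c$ denote positive constants that may change from line to line, but do not depend on $n$, $j$ or $b$.

We need two bounds on $\Fb$. Potter's bound \cite[Theorem 1.5.6]{BGT} provides $b_0\ge1$ such that
\[
\Fb(x)\le2\max\big\{(b/x)^{\alpha-1/2},(b/x)^{\alpha+1/2}\big\}\Fb(b)\qquad\text{for }x,b\ge b_0 .
\]
If $2$ is replaced by $2/\Fb(b_0)$, this extends to $0<x<b_0$, because the right side is then at least $1$ at $x=b_0$ and is decreasing in $x$. Hence
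\begin{equation}\label{POT}
\Fb\Big(\frac b{aw}\Big)\le Ca^{\alpha-1/2}w^{\alpha+1/2}\Fb(b)
\qquad\text{for }0<a\le1\le w,\ b\ge b_0 .
\end{equation}
Next, Assumption \ref{A3} gives
\begin{equation}\label{LIP}
\Fb(x)-\Fb(y)\le C\Fb(x)\Big(1\wedge\frac{y-x}x\Big)\qquad\text{for }0<x\le y .
\end{equation}
For $x<t_0$, this follows from the bounded density and $\Fb(x)/x\ge\Fb(t_0)/t_0$.

\section{Simulation methodology}\label{SEC-SIM}

The construction in this section is that of \cite{HJM}. We include the computation of the mean for completeness.

\subsection{Local estimators}
For $n\ge1$ and $b>0$, set
\[
Z_1(n,b)=\Fb\Big(\frac{\xi_0}{a_n}\Big)\I(S_{n-1}\le b),\qquad \xi_0=(b-S_{n-1})\vee M_{n-1}.
\]
For $1\le j<n$, set $q(j,n)=a_j/\sum_{i<n}a_i$ and
\[
\xi_1=\big(b-S_n^{(-j)}\big)\vee M_n^{(-j)},\qquad
\xi_2=\big(b-S_{n-1}^{(-j)}\big)\vee M_n^{(-j)} .
\]
For $n\ge2$, draw $J_n$ independently of $(X_i)$ with $P\{J_n=j\}=q(j,n)$, and let
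\[
Z_2(n,b)=\frac{\Fb(\xi_1/a_j)-\Fb(\xi_2/a_j)}{q(j,n)}\qquad\text{on }\{J_n=j\}.
\]
We put $Z_2(1,b)=0$.

\begin{lemma}\label{LEM-MEAN}
Under Assumptions \ref{A1}--\ref{A3}, for every $b>0$,
\[
\sum_nE[Z_1(n,b)+Z_2(n,b)]=P\{S>b\}.
\]
\end{lemma}

\begin{proof}
Fix $n$, and let $\Delta=\I(S_n>b)-\I(S_{n-1}>b)$. As $F$ is continuous, the events $H_j=\{Y_j>M_n^{(-j)}\}$, $j\le n$, partition the sample space up to a null set. On $H_n$, the inequality $S_{n-1}>b$ forces $Y_n>0$ and hence $S_n>b$. Thus
\[
\Delta\,\I(H_n)=\I(Y_n>\xi_0,\,S_{n-1}\le b),\qquad
\Delta\,\I(H_j)=\I(Y_j>\xi_1)-\I(Y_j>\xi_2)\quad(j<n).
\]
Integrate out $Y_j$ in the $j$-th identity and sum over $j\le n$. This gives $E[Z_1(n,b)+Z_2(n,b)]=P\{S_n>b\}-P\{S_{n-1}>b\}$. The sum over $n$ telescopes to $P\{S>b\}$, since $S_n\to S$ almost surely and $S=Y_1+(S-Y_1)$ has a density.
\end{proof}

\subsection{Simulation of $P\{S>b\}$}
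Fix $r>0$. Independently of everything else, draw $N$ with
\begin{equation}\label{PN}
P\{N=n\}=p_n=p_n(b)=c_b\Big(a_n^\alpha+\frac{a_n}{b^r}\Big),
\end{equation}
and return
\[
Z(b)=\frac{Z_1(N,b)+Z_2(N,b)}{p_N}.
\]
The normalizing constant $c_b$ increases to $1/A$ as $b\to\infty$. In particular, $ca_n^\alpha\le p_n\le Ca_n$ for $b\ge1$.

In \cite{HJM}, the two local estimators are computed from separate samples of $(X_i)$. Only their marginal laws enter our argument, so it applies whether or not the samples are shared. When computing moments of either one, we build it for all $n$ and $b$ from the same sequence $(X_i)$.

\section{Analysis of variance of $Z(b)$}\label{SEC-VAR}

\begin{theorem}\label{THM}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $r>0$. The estimators $Z(b)$ have vanishing relative error, in the sense of \eqref{VRE}, if
\begin{equation}\label{COND}
D(b):=\sum_n\frac{E[1\wedge(a_nX/b)^2]}{p_n}\longrightarrow0\qquad\text{as }b\to\infty .
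\end{equation}
In particular, this is the case if $E[X^2]<\infty$ and $r\le2$.
\end{theorem}

The next statement, proved in the appendix, shows that \eqref{COND} cannot be weakened.

\begin{proposition}\label{PROP}
Under Assumptions \ref{A1}--\ref{A3}, for every $r>0$, \eqref{VRE} implies \eqref{COND}.
\end{proposition}

\subsection{Uniform bounds on local estimators}
Define
\[
U_i=(|Y_i|\wedge1)^{2/3},\qquad W=\Big(1+\sum_iU_i\Big)^3 .
\]
Summing fractional powers of the weights is a familiar device for infinite series; see, for example, \cite{BM}. Combined with truncation at $1$, it yields the following substitute for \eqref{AKB}.

\begin{lemma}\label{LEM-W}
Under Assumptions \ref{A1} and \ref{A2}, the following hold.
\begin{itemize}
\item[(a)] For each $k>0$ there is a constant $C_k$ with $E[W^k\mid X_n]\le C_k$ for all $n$.
\item[(b)] For every $b\ge1$ and every finite set $I$ of indices,
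\[
\xi:=\Big(b-\sum_{i\in I}Y_i\Big)\vee\max_{i\in I}Y_i\ \ge\ \frac bW .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $a_i^{2/3}=(ia_i)^{2/3}(i^{-2})^{1/3}\le ia_i+i^{-2}$, we have $\sum_iE[U_i]<\infty$. The $U_i$ are independent, and $e^x\le1+2x$ on $[0,1]$. Therefore
\[
E\big[e^{\sum_iU_i}\mid X_n\big]\le e\prod_{i\ne n}(1+2E[U_i])\le e^{1+2\sum_iE[U_i]}<\infty ,
\]
which implies (a).

(b) We have $\xi>0$, because $\xi\ge b$ if no $Y_i$ with $i\in I$ is positive. Put $u=\xi/b$. As $W\ge1$, we may assume $u<1$. For $i\in I$, the number $Y_i/b$ is at most $u$ and at most $|Y_i|\wedge1$, so it is at most $u^{1/3}U_i$. Hence
\[
1\le u+\sum_{i\in I}\frac{Y_i}b\le u^{1/3}\Big(1+\sum_iU_i\Big)=(uW)^{1/3}. \qedhere
\]
\end{proof}

Let $b\ge b_0$. By part (b), each of $\xi_0,\xi_1,\xi_2$ is at least $b/W$; for $\xi_2$, use $M_n^{(-j)}\ge M_{n-1}^{(-j)}$. So \eqref{POT} gives
\begin{equation}\label{B1}
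0\le Z_1(n,b)\le Ca_n^{\alpha-1/2}\,W^{\alpha+1/2}\,\Fb(b).
\end{equation}
Further, $|\xi_1-\xi_2|\le|Y_n|$ and $1/q(j,n)\le C/a_j$. So \eqref{LIP} and \eqref{POT} give, on $\{J_n=j\}$,
\begin{equation}\label{B2}
|Z_2(n,b)|\le\frac C{a_j}\,\Fb\Big(\frac b{a_jW}\Big)\Big(1\wedge\frac{W|Y_n|}b\Big)
\le CW^{\alpha+3/2}\Big(1\wedge\frac{|Y_n|}b\Big)\Fb(b).
\end{equation}

\subsection{Proof of Theorem \ref{THM}}
Write $Z(b)/\Fb(b)=V_1(b)+V_2(b)$, where $V_k(b)=Z_k(N,b)/(p_N\Fb(b))$. All limits below are taken as $b\to\infty$.

Fix $n$. Once $b\ge2T$, we have $Z_1(n,b)=\Fb((b-S_{n-1})/a_n)$. Since $\Fb$ is monotone and regularly varying, $Z_1(n,b)/\Fb(b)\to a_n^\alpha$ almost surely. Also $p_n\to a_n^\alpha/A$. By dominated convergence,
\[
E[V_1(b)]=E\sum_n\frac{Z_1(n,b)}{\Fb(b)}\to A,\qquad
E[V_1^2(b)]=E\sum_n\frac{Z_1^2(n,b)}{p_n\Fb^2(b)}\to A^2 .
\]
Indeed, by \eqref{B1} and $p_n\ge ca_n^\alpha$, the terms of both series are at most $Ca_n^{\alpha-1}W^{2\alpha+1}$, and $\sum_na_n^{\alpha-1}<\infty$. It follows that $\|V_1(b)-A\|_2\to0$.

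For $V_2(b)$, use \eqref{B2}, condition on $X_n$ and apply Lemma \ref{LEM-W}(a). This gives
\[
E|V_2(b)|=\sum_n\frac{E|Z_2(n,b)|}{\Fb(b)}\le\frac{C\,E[T]}b,\qquad
E[V_2^2(b)]=\sum_n\frac{E[Z_2^2(n,b)]}{p_n\Fb^2(b)}\le CD(b).
\]

Thus $Z(b)$ is integrable for $b\ge b_0$, and Lemma \ref{LEM-MEAN} yields $P\{S>b\}=E[Z(b)]\sim A\Fb(b)$. Consequently, \eqref{VRE} is equivalent to $\|V_1(b)+V_2(b)-A\|_2\to0$. By the triangle inequality,
\begin{equation}\label{IFF}
\eqref{VRE}\ \text{ holds if and only if }\ E[V_2^2(b)]\to0 .
\end{equation}
Hence \eqref{COND} implies \eqref{VRE}. Finally, if $E[X^2]<\infty$ and $r\le2$, then for $b\ge1$,
\[
D(b)\le C\sum_n\frac{a_n^2}{b^2p_n}\le C\sum_n\frac{a_n}{1+b^2a_n^{\alpha-1}},
\]
and the last sum tends to $0$ by dominated convergence. \hfill$\Box$

\subsection{A note on computational complexity}
The consequence drawn in \cite{HJM} follows as it does there. In the unit cost model, one replication takes $O(N)$ operations, and $E[N]\le C\sum_nna_n$ for $b\ge1$. Under the hypotheses of Theorem \ref{THM}, Chebyshev's inequality gives $P\{|Z(b)/P\{S>b\}-1|>\epsilon\}\to0$ for each $\epsilon>0$. Any prescribed relative precision and confidence are therefore attained at an expected cost that stays bounded as $b\to\infty$.

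\section{Examples}\label{SEC-EX}

We first show that $r$ cannot be taken arbitrarily large, and find its exact range for rapidly decaying weights.

\begin{corollary}\label{COR}
Let Assumptions \ref{A1}--\ref{A3} hold, and put $r^*=2(\alpha-1)/(\alpha-2)$.
\begin{itemize}
\item[(a)] If $r\ge r^*$, then \eqref{VRE} fails.
\item[(b)] If $0<r<r^*$, $E[X^2]<\infty$ and $\sum_na_n^\epsilon<\infty$ for all $\epsilon>0$, then \eqref{VRE} holds.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\nu=2-\alpha+2(\alpha-1)/r$, which is positive exactly when $r<r^*$.

(a) At $b=a_n^{-(\alpha-1)/r}$ we have $p_n=2c_ba_n^\alpha$. Keeping only the $n$-th term of $D(b)$,
\[
D(b)\ge\frac{a_n^2\,E[1\wedge X^2]}{b^2p_n}\ge ca_n^\nu\ge c .
\]
These values of $b$ tend to infinity with $n$, so Proposition \ref{PROP} applies.

(b) By Theorem \ref{THM}, we may take $r>2$. Then $p_n\ge c(a_n^\alpha)^{1-2/r}(a_nb^{-r})^{2/r}$, so $a_n^2/(b^2p_n)\le Ca_n^\nu$. Dominated convergence gives \eqref{COND}.
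\end{proof}

The numerical experiment in \cite{HJM} has Pareto variables with $\alpha=4$ and weights $a_n=0.9^n$. For this model, after centring, the relative error vanishes if and only if $r<3$. This includes the value $r=1$ used there.

Assumptions \ref{A1}--\ref{A3} also allow left tails for which no $r$ works. Suppose that $F(-x)\sim x^{-5/4}$ as $x\to\infty$, and that $a_n=(n+1)^{-3}$. Since $p_n\le Ca_n$, we get $D(b)\ge c\sum_nF(-b/a_n)/a_n=\infty$ for every $b\ge1$. So the finite variance hypothesis cannot simply be deleted from the last sentence of Theorem \ref{THM}.

\section*{Appendix}

To prove Proposition \ref{PROP}, we bound $E[V_2^2(b)]$ from below. Assumption \ref{A3} gives no lower bound on the density, so we do this on average over $b\in[B,4B]$. The constants below do not depend on $B$.

\begin{proof}[Proof of Proposition \ref{PROP}]
Let $B\ge b_0\vee4E[T]$ and $n\ge2$. The event
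\[
G=\Big\{J_n=1,\ \sum_{1<i<n}|Y_i|\le B/2\Big\}
\]
is independent of $Y_n$. By Markov's inequality, $P(G)\ge a_1/(2\sum_ia_i)$. With $x^\pm=(\pm x)\vee0$, put
\[
s=\sum_{1<i<n}Y_i,\qquad h=Y_n^-\wedge B,\qquad g(t)=\Fb\Big(\frac{t-s}{a_1}\Big).
\]
On $G$, for every $b\ge B$,
\begin{equation}\label{LOW}
|Z_2(n,b)|\ge g(b)-g(b+h).
\end{equation}
This is trivial if $Y_n\ge0$. If $Y_n<0$, then $M_n^{(-1)}\le B/2\le b-s$, so that $\xi_2=b-s$ and $\xi_1=b-s+Y_n^-$, and \eqref{LOW} follows.

Since $g$ is non-increasing, $h\le B$ and $|s|\le B/2$, integrating \eqref{LOW} gives, on $G$,
\begin{align*}
\int_B^{4B}|Z_2(n,b)|\,db&\ge\int_B^{B+h}g(t)\,dt-\int_{4B}^{4B+h}g(t)\,dt\\
&\ge h\Big[\Fb\Big(\frac{5B}{2a_1}\Big)-\Fb\Big(\frac{7B}{2a_1}\Big)\Big]\ge ch\Fb(B).
\end{align*}
The last step holds for all large $B$ by regular variation. Applying the Cauchy--Schwarz inequality and taking expectations, we obtain
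\begin{equation}\label{AVG}
\frac1B\int_B^{4B}E[Z_2^2(n,b)]\,db\ge c\,\Fb^2(B)\,E[1\wedge(a_nX^-/B)^2].
\end{equation}
Here $X^-$ may be replaced by $X$, at the cost of a smaller $c$. Indeed, Assumption \ref{A1} implies $E[(X^+)^2]<\infty$ and $P\{X<0\}>0$, so for $0<t\le1$,
\[
E[1\wedge(tX^+)^2]\le t^2E[(X^+)^2]\le Ct^2E[1\wedge(X^-)^2]\le CE[1\wedge(tX^-)^2].
\]
For $b\ge B$ we have $p_n(b)\Fb^2(b)\le Cp_n(B)\Fb^2(B)$. Dividing \eqref{AVG} by $p_n(B)\Fb^2(B)$ and summing over $n\ge2$ therefore yields
\[
D(B)\le\frac{E[1\wedge(a_1X/B)^2]}{p_1(B)}+\frac CB\int_B^{4B}E[V_2^2(b)]\,db .
\]
As $B\to\infty$, the first term tends to $0$ by bounded convergence. If \eqref{VRE} holds, so does the second, by \eqref{IFF}.
\end{proof}

\begin{remark}
The same computation shows that Assumption \ref{A3} cannot simply be dropped. Let Assumptions \ref{A1} and \ref{A2} hold, and suppose that $X$ is integer valued. Take a large atom $x$, of mass $w$, and set $B=a_1x/3$. Inequality \eqref{LOW} remains valid on $G$, and its right side is at least $w$ for $b\in[3B+s-h,3B+s)\subset[B,4B]$. Hence
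\[
\int_B^{4B}E[Z_2^2(n,b)]\,db\ge cw^2E[h]\ge cw^2a_n\qquad(n\ge2).
\]
As $p_n\le Ca_n$, this gives $\int_B^{4B}E[V_2^2(b)]\,db=\infty$. Our bound on $E[V_1^2(b)]$ did not use Assumption \ref{A3}. So $E[Z^2(b)]$ is unbounded on $[B,4B]$ for arbitrarily large $B$, and \eqref{VRE} fails for every $r>0$.
\end{remark}

\end{document}
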